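\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Sec}{\operatorname{Sec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Cubic Threshold in the Oracle Complexity of\\
Riemannian Projection-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dimension-free complexity of minimizing a smooth geodesically
convex function with a quadratic error bound over a $p$-uniformly convex
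subset of a Hadamard manifold of bounded curvature. The set is accessed at
feasible points through a linear minimization oracle that attains a fixed
fraction $\vartheta$ of the Frank--Wolfe gap. Riemannian Frank--Wolfe has rate
$t^{-p/(p-1)}$, while the optimal Euclidean rate is $t^{-(p+2)/(p-1)}$. For
every $\vartheta\in(0,1]$, we give an algorithm that attains the Euclidean rate
up to a logarithm when $2\le p\le3$, and the rate $O(t^{-5p/(5p-9)})$ when
$p>3$. For $p>3$, every fixed $\vartheta<1$, and every sufficiently small fixed
uniform-convexity constant, we prove a matching lower bound for all
deterministic algorithms. In flat space, our algorithm keeps the Euclidean
exponent for all $p$ and $\vartheta$. In this inexact-oracle model, bounded
curvature therefore changes the optimal exponent precisely when $p>3$. It does
so even on manifolds with arbitrarily tightly pinched negative curvature. For
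$p>3$ and an exact oracle, the optimal exponent remains open.
\end{abstract}

\section{Introduction}

A projection-free method learns about its feasible set only through a linear
minimization oracle (LMO), so the shape of that set limits its speed. For a
smooth strongly convex objective on a $p$-uniformly convex Euclidean set,
Frank--Wolfe has error $O(t^{-p/(p-1)})$ after $t$ calls \cite{GH,KAP}. Other
methods do better with the same oracle: Pokutta \cite{Pok} proved that the
optimal rate is $\Theta(t^{-(p+2)/(p-1)})$.

Nguyen \cite{Ngu} introduced power-type uniform convexity on Riemannian
manifolds and recovered the rate $t^{-p/(p-1)}$ for Riemannian Frank--Wolfe
(RFW). In that analysis, the feasible set supplies the exponent and ambient
curvature affects only the constant. The exponent is shown there to be sharp
for one step-size rule when $p>3$. Which rates are unavoidable for general
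algorithms is left open.

We answer this question for deterministic algorithms on Hadamard manifolds of
bounded curvature, with an oracle of any fixed relative accuracy
$\vartheta<1$. Under the assumptions of Section~\ref{sec:prelim}, and for a
sufficiently small fixed uniform-convexity constant, the optimal rate is
\begin{equation}\label{eq:rates}
 t^{-(p+2)/(p-1)}\quad(2\le p\le3,\ \text{up to a logarithm}),
 \qquad\qquad
 t^{-5p/(5p-9)}\quad(p>3).
\end{equation}
For $p>3$, the new exponent lies strictly between the RFW exponent and the
Euclidean one. At $p=4$, for example, the three exponents are $4/3$, $20/11$
and $2$. Thus the separation between set geometry and ambient geometry, valid
for RFW, fails for optimal algorithms beyond the cubic power.

The threshold can be explained informally. Suppose the iterate is at distance
$\delta$ from the solution. An accelerated dual scheme with $N$ steps visits
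primal points at distance $r\approx\delta\sqrt N$, and it needs linear
functionals accurate to $\delta/N$. Under a curvature bound, linear functions
are available up to an error $r^3$. This restricts $N$ to order
$\delta^{-4/5}$. The Euclidean choice $N=\delta^{-2(p-1)/(p+2)}$ respects this
restriction exactly when $p\le3$.

\paragraph{Contributions.}
\begin{enumerate}
\item We give an algorithm with the rates \eqref{eq:rates} for exact and
inexact oracles. It improves on the RFW exponent for every $p\ge2$ and uses no
bound on derivatives of the curvature. It applies to the affine-invariant
positive-definite cone, with constants independent of the matrix size.
\item For $p>3$ and $\vartheta<1$, we prove a deterministic lower bound that
matches the upper bound up to a constant. The manifold and the objective are
known to the algorithm, and the manifold is a compactly supported $C^2$-small
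perturbation of hyperbolic space.
\item We show that inexactness alone does not cause the loss. In flat space,
our algorithm has the Euclidean exponent for all $p$ and $\vartheta$.
\end{enumerate}

\paragraph{Related work and positioning.}
Three lines of work are relevant.

\emph{Riemannian projection-free optimization.}
RFW is due to Weber and Sra \cite{WS}. Its subproblem is in general nonconvex,
which makes inexact solutions natural. We use the standard multiplicative
notion of inexactness; see \cite{LJ}. Scieur et al.\ \cite{Sci} introduced
strongly convex sets on manifolds. The power-type condition and the scaling
mechanism that we use come from \cite{Ngu}.

\emph{Euclidean oracle complexity.}
Halbey, Roux and Pokutta \cite{HRP} proved lower bounds for Frank--Wolfe
itself. Accelerated LMO methods were found by Pokutta \cite{Pok} and, for $p=2$
and perfectly conditioned objectives, by Grimmer and Liu \cite{GL}. The idea of
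accelerating a dual problem is theirs. Our implementation follows the
accelerated inexact proximal method of Monteiro and Svaiter \cite{MS}, with
Frank--Wolfe as an inner solver as in \cite{LZ}. Our lower bound uses the
sparsity argument of \cite{Jag}, increasing weights that order the hidden
vertices as in \cite{GL}, and a resisting oracle \cite{NY}. Its new ingredient
is the metric.

\emph{Curvature and complexity.}
Negative curvature obstructs gradient acceleration on large domains
\cite{HM,CB}. When curvature and diameter are fixed, however, Euclidean
dependence on the accuracy is recovered, up to logarithms, for first-order
\cite{MRP} and higher-order \cite{Han} methods. Here both quantities are fixed
and the exponent of the accuracy still changes.

Section~\ref{sec:prelim} states the model and the main theorem.
Sections~\ref{sec:dual} and~\ref{sec:upper} prove the upper bounds.
Section~\ref{sec:hard} constructs the hard family, and Section~\ref{sec:lower}
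proves the lower bound. Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries and problem setting}\label{sec:prelim}

\subsection{The problem class and the oracle}

Fix $p\ge2$, $\alpha>0$, $\kappa\ge0$ and $L,\mu\ge2$. We consider
$\min_{x\in\C}f(x)$, with value $f^\star$, solution set $X^\star$ and starting
point $x_0\in\C$, under the following assumptions.
\begin{enumerate}
\item[(A1)] $\M$ is a Hadamard manifold of any finite dimension, with
$\Sec\ge-\kappa^2$.
\item[(A2)] $\C\subset\M$ is compact with diameter at most $1$. For
$x,y\in\C$ and $t\in[0,1]$, it contains the closed ball of radius
$\alpha t(1-t)d(x,y)^p$ about $\Exp_x(t\Log_xy)$.
\item[(A3)] $f$ is geodesically convex and $L$-smooth on $\C$, and
$f(x_0)-f^\star\le1$. Moreover, $d(x,X^\star)\le\mu(f(x)-f^\star)^{1/2}$ for all
$x\in\C$.
\end{enumerate}
Condition (A2) is the double-geodesic uniform convexity of \cite{Ngu}, with the
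length scale normalized.

Let $\vartheta\in(0,1]$. Given $x\in\C$ and $w\in T_x\M$, a
\emph{$\vartheta$-LMO} returns any $v\in\C$ such that
\[
 \ip{w}{\Log_xv}\ \ge\ \vartheta\max_{u\in\C}\ip{w}{\Log_xu}.
\]
An algorithm knows $\M$, $x_0$ and the parameters. It may query values and
gradients of $f$, and it may perform arbitrary computations on $\M$. Its LMO
base points and its output must be feasible. Let $N_\vartheta(\varepsilon)$ be
the least number of LMO calls with which a deterministic algorithm guarantees
error at most $\varepsilon$, for all instances and all admissible answers.

\begin{theorem}[Cubic threshold]\label{thm:main}
Let the parameters be fixed and let $\varepsilon\to0$.
\begin{enumerate}
\item[(i)] For every $\vartheta\in(0,1]$,
\[
 N_\vartheta(\varepsilon)=
 \begin{cases}
 O\bigl(\varepsilon^{-(p-1)/(p+2)}\log(1/\varepsilon)\bigr)
   &\text{if $p\le3$ or $\kappa=0$},\\
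 O\bigl(\varepsilon^{-(5p-9)/(5p)}\bigr)&\text{if $p>3$}.
 \end{cases}
\]
\item[(ii)] If $p>3$, $\kappa>0$ and $\vartheta<1$, there is
$\alpha_0(p,\kappa,\vartheta)>0$ such that, for every $\alpha\le\alpha_0$,
\[
 N_\vartheta(\varepsilon)=\Omega\bigl(\varepsilon^{-(5p-9)/(5p)}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality of the first bound]
Suppose $2^p\alpha\le1$. By \cite[Theorem 3.4(ii)]{Pok}, every method with $t$
exact LMO calls has error $\Omega(t^{-(p+2)/(p-1)})$ on some Euclidean set
satisfying (A2), for a known $1$-smooth, $1$-strongly convex quadratic. One
exact Frank--Wolfe call supplies a starting point with error at most $1/2$.
Hence $N_\vartheta(\varepsilon)=\Omega(\varepsilon^{-(p-1)/(p+2)})$ for all
$\kappa\ge0$ and $\vartheta\le1$.
\end{remark}

\subsection{Comparison estimates and oracle-radius control}

Until the end of Section~\ref{sec:upper}, the constants $c,C>0$ depend only on
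$p,\alpha,\kappa,L,\mu,\vartheta$. Put $K=\kappa^2/3$ and
$\varrho_a=\frac12d(a,\cdot)^2$. Hessian comparison \cite{Pet} and the
inequality $s\coth s\le1+s^2/3$ give
\begin{equation}\label{eq:hess}
 I\preceq\nabla^2\varrho_a(v)\preceq\bigl(1+Kd(a,v)^2\bigr)I .
\end{equation}
The next lemma adapts the scaling inequality of \cite{Ngu} to inexact answers.

\begin{lemma}[Oracle radius]\label{lem:radius}
Every answer $v$ to a query $(x,w)$ satisfies
$|w|\,d(x,v)^p\le C\ip{w}{\Log_xv}$.
\end{lemma}

\begin{proof}
The set $\C$ contains the ball of radius $s=\alpha d(x,v)^p/4$ about
$\Exp_x(\frac12\Log_xv)$. In particular, $s\le1/2$. By Rauch comparison,
$\Exp_x$ is $C$-Lipschitz on the unit ball. Hence $\Log_x\C$ contains the ball
of radius $cs$ about $\frac12\Log_xv$. Since $\ip{w}{\Log_xv}\ge0$, the optimal
oracle value is at least $cs|w|$.
\end{proof}

\section{From curvature comparison to a dual descent step}\label{sec:dual}

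The set $\Log_x\C$ need not be convex, so we cannot use smoothness of its
support function. We regularize that function by a power large enough to absorb
the curvature error. Set $q=\min\{p,3\}$ if $\kappa>0$, and $q=p$ if
$\kappa=0$. In both cases, $Ks^3\le Ks^q$ for $s\in[0,1]$.

\subsection{Almost linear functions}

\begin{lemma}[Almost linear functions]\label{lem:linear}
For $x\in\M$ and $y\in T_x\M$ with $|y|\le2$, there is an explicit $C^2$
function $\psi$ on the unit ball about $x$ such that $\nabla\psi(x)=y$ and
\[
 |\psi(v)-\ip{y}{\Log_xv}|\le CKd(x,v)^3,
 \qquad
 \|\nabla^2\psi(v)\|\le CKd(x,v).
\]
\end{lemma}

\begin{proof}
For $s>0$, let $a=\Exp_x(sy)$ and
$\psi_s=(\varrho_x-\varrho_a+\varrho_a(x))/s$. Then $\nabla\psi_s(x)=y$. Suppose
$d(x,v)\le4s$. By \eqref{eq:hess}, $\|\nabla^2\psi_s(v)\|\le CKs$. Taylor
expansion of $\varrho_v$ from $x$ to $a$ gives
\[
 \varrho_v(a)=\varrho_v(x)-s\ip{y}{\Log_xv}+\tfrac12s^2|y|^2+O(Ks^4),
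\]
so $\psi_s(v)=\ip{y}{\Log_xv}+O(Ks^3)$.

On this ball, $\psi_{2s}-\psi_s$ is therefore $O(Ks^3)$, with Hessian $O(Ks)$.
Taylor's formula along geodesics of length $s$ shows that its gradient is
$O(Ks^2)$ when $d(x,v)\le2s$. Fix a smooth $\phi:[1,2]\to[0,1]$ equal to $0$
near $1$ and to $1$ near $2$. For dyadic $s$ and $s\le d(x,v)\le2s$, define
\[
 \psi(v)=\psi_s(v)+\phi\bigl(d(x,v)/s\bigr)\bigl(\psi_{2s}(v)-\psi_s(v)\bigr).
\]
The cutoff has gradient $O(1/s)$ and Hessian $O(1/s^2)$, which proves both
estimates. As $v\to x$, the gradient tends to $y$ and the Hessian tends to
zero. Thus $\psi(x)=0$ defines a $C^2$ extension.
\end{proof}

\subsection{The descent step}

Fix $x\in\C$. For a constant $\sigma$ and $y,\xi\in T_x\M$, let
\[
 \Phi_y(\xi)=\ip y\xi-\sigma|\xi|^q,
 \qquad
 H(y)=\max_{u\in\C}\Phi_y(\Log_xu)\ \ge0 .
\]
Write $\mathcal I(\tau)=\log(2/\tau)$ if $q=p$, and
$\mathcal I(\tau)=\tau^{2/p-2/q}$ if $q<p$.

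\begin{lemma}[Dual descent]\label{lem:descent}
There are constants $\sigma$ and $c_0\ge\max\{2,32K\}$ with the following
property. Given $\frac12\le|y|\le2$ and $\tau\in(0,1]$, at most
$C\mathcal I(\tau)$ LMO calls produce $\xi\in\Log_x\C$ such that
\begin{equation}\label{eq:descent}
 H(y^+)\le\Phi_y(\xi)-c_0|\xi|^q+\tau,
 \qquad\text{where } y^+=y-4c_0|\xi|^{q-2}\xi .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi=\psi-\sigma d(x,\cdot)^q$, with $\psi$ from Lemma~\ref{lem:linear}.
If $\sigma$ is large, then \eqref{eq:hess} gives, on $\C$,
\begin{equation}\label{eq:concave}
 \sigma d(x,\cdot)^{q-2}I\preceq-\nabla^2\Psi\preceq C\sigma d(x,\cdot)^{q-2}I .
\end{equation}
Start from $v=x$. Query $(v,\nabla\Psi(v))$, obtain $u$, and put
$g=\ip{\nabla\Psi(v)}{\Log_vu}$. If $g\le\vartheta(\tau+d(x,v)^q)$, return
$\xi=\Log_xv$. Otherwise, maximize the known function $\Psi$ on the geodesic
from $v$ to $u$, and repeat.

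We first prove \eqref{eq:descent}. Let $v$ be the final point, let $u\in\C$ be
arbitrary, and put $e=\Log_xu-\xi$. Nonpositive curvature gives
$|e|\le d(u,v)$. On the geodesic from $v$ to $u$, the distance to $x$ is at
least $d(u,v)/8$ outside a parameter interval of length $1/4$. Hence
\eqref{eq:concave} and the stopping rule yield
\[
 \Psi(u)\le\Psi(v)+\tau+|\xi|^q-2c_1\sigma|e|^q,
\]
where $c_1>0$ depends only on $q$. For large $\sigma$, Lemma~\ref{lem:linear}
turns this into
\[
 \Phi_y(\xi+e)\le\Phi_y(\xi)+\tau+C_1|\xi|^q-c_1\sigma|e|^q,
\]
with $C_1$ independent of $\sigma$. Put $4c_0=2^{1-q}c_1\sigma$. Since
$|\xi|^{q-1}|e|\le\frac12|\xi|^q+2^{q-1}|e|^q$, we have
\[
 \ip{y^+-y}{\xi+e}\le-2c_0|\xi|^q+c_1\sigma|e|^q .
\]
Add the last two inequalities, and fix $\sigma$ so large that
$c_0\ge\max\{C_1,2,32K\}$. This proves \eqref{eq:descent}.

We now count the calls. At a step that does not stop, $d(x,v)\le Cg^{1/q}$. We
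also have $d(v,u)^p\le Cg$. Indeed, if $d(x,v)$ is below a small constant, then
$|\nabla\Psi(v)|\ge1/4$ and Lemma~\ref{lem:radius} applies. Otherwise $g\ge c$,
while $d(v,u)\le1$.

The step size $t=c\min\{1,g^{2/q}/d(v,u)^2\}$ moves $v$ by at most $g^{1/q}$.
Along this segment, $\|\nabla^2\Psi\|\le Cg^{1-2/q}$. For small $c$, the
increase of $\Psi$ is therefore at least $tg/2\ge c'g^{1+\nu}$, where
$\nu=2/q-2/p\ge0$.

Finally, $E=\max_\C\Psi-\Psi(v)+\tau$ lies in $[\tau,C]$, and concavity gives
$E\le2g/\vartheta$. Each step decreases $E$ by at least $cE^{1+\nu}$. Thus $E$
spends $O((2^j\tau)^{-\nu})$ steps in $[2^j\tau,2^{j+1}\tau]$. Summing over $j$
gives $C\mathcal I(\tau)$.
\end{proof}

\section{Accelerated projection-free complexity}\label{sec:upper}

\subsection{Finding a steep feasible direction}

We accelerate over dual variables that stay close to a given unit vector. Put
$\theta=1/140$.

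\begin{proposition}[Accelerated search]\label{prop:search}
There is a constant $R_0\ge1$ with the following property. Let $x\in\C$, let
$w\in T_x\M$ be a unit vector, and let $\beta\in(0,1]$ and $\delta>0$ satisfy
$R:=\beta\delta^{1-q}\ge R_0$. Set
\[
 N=\lceil R^{2/(q+2)}\rceil,\qquad \tau=\beta\delta/(16N).
\]
With at most $CN\mathcal I(\tau)$ LMO calls, one can either
\begin{enumerate}
\item[(a)] find $\zeta\in\Log_x\C$ with
$\ip w\zeta\ge\frac12\theta\beta(|\zeta|+\delta)$, or
\item[(b)] certify that no $\xi^\star\in\Log_x\C$ satisfies both
$|\xi^\star|\le\delta$ and $\ip w{\xi^\star}\ge\beta\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a_k=\lambda k$ and $A_k=\sum_{i\le k}a_i$, with $\lambda$ chosen so that
$A_N=4\theta^2\beta/\delta$. Starting from $A_0=0$ and $\Xi_0=0$, set
\[
 y_k=\frac{A_{k-1}y_{k-1}^++a_k(w-\Xi_{k-1})}{A_k},
 \qquad
 \Xi_k=\Xi_{k-1}+a_k\xi_k,
 \qquad k=1,\dots,N,
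\]
where $\xi_k$ and $y_k^+$ come from Lemma~\ref{lem:descent} applied to $y_k$.
Stop as soon as
\begin{equation}\label{eq:stop}
 \ip w{\Xi_k}\ge\theta\beta|\Xi_k|+A_k\beta\delta/8 .
\end{equation}
We show by induction that $|y_k-w|\le\beta/4$, so that the lemma applies. This
holds for $y_1=w$.

\emph{The potential.} Since $\Phi_y$ is affine in $y$, \eqref{eq:descent} gives
\[
 A_kH(y_k^+)\le A_{k-1}H(y_{k-1}^+)+a_k\ip{w-\Xi_{k-1}}{\xi_k}
 -c_0A_k|\xi_k|^q+A_k\tau .
\]
The inner products sum to
$\ip w{\Xi_k}-\frac12|\Xi_k|^2+\frac12\sum_{i\le k}a_i^2|\xi_i|^2$. The choice of
$N$ gives $\lambda\le8\theta^2\beta/(\delta N^2)\le\tau^{1-2/q}$. Hence
$\frac12a_i^2|\xi_i|^2\le\lambda A_i|\xi_i|^2\le A_i(|\xi_i|^q+\tau)$. With
$X_k=c_0\sum_{i\le k}A_i|\xi_i|^q$, we obtain
\begin{equation}\label{eq:potential}
 A_kH(y_k^+)+\tfrac12|\Xi_k|^2+\tfrac12X_k\le\ip w{\Xi_k}+A_k\beta\delta/8 .
\end{equation}

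\emph{The induction.} If \eqref{eq:stop} fails at step $k$, then
\begin{equation}\label{eq:fail}
 A_kH(y_k^+)+\tfrac12|\Xi_k|^2+\tfrac12X_k
 \le\theta\beta|\Xi_k|+A_k\beta\delta/4 .
\end{equation}
Since $H\ge0$ and $A_k\beta\delta/4\le\theta^2\beta^2$, we get
$|\Xi_k|\le3\theta\beta$. Define $s$ by $X_k=c_0kA_ks^q$. H\"older's inequality
gives
\[
 \sum_{i\le k}A_i|\xi_i|^{q-1}\le kA_ks^{q-1},
 \qquad
 |\Xi_k|\le(2\lambda k)^{1/2}(kA_k)^{1/2}s\le2A_ks .
\]
Thus \eqref{eq:fail} implies $c_0ks^q\le4\theta\beta s+\beta\delta/2$. If
$s\ge\delta/(8\theta)$, it follows that $c_0ks^{q-1}\le8\theta\beta$. The same
bound holds for smaller $s$ when $R_0$ is large, because
$N\delta^{q-1}\le2\beta/\sqrt R$. Now
\[
 A_k(y_k^+-w)=-\sum_{i\le k}a_i\Xi_{i-1}
 -4c_0\sum_{i\le k}A_i|\xi_i|^{q-2}\xi_i .
\]
Hence $|y_k^+-w|\le35\theta\beta=\beta/4$, and so $|y_{k+1}-w|\le\beta/4$.

\emph{Alternative (b).} Suppose that \eqref{eq:stop} never holds and that
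$\xi^\star$ exists. For $R_0\ge4\sigma$,
\[
 H(y_N^+)\ge\tfrac34\beta\delta-\sigma\delta^q\ge\tfrac12\beta\delta .
\]
Then \eqref{eq:fail} gives
$\theta^2\beta^2\le\theta\beta|\Xi_N|-\frac12|\Xi_N|^2\le\frac12\theta^2\beta^2$,
a contradiction.

\emph{Alternative (a).} Suppose that \eqref{eq:stop} holds at step $k$. Put
$\bar\xi=\Xi_k/A_k$ and $v_i=\Exp_x\xi_i$. Let $\Exp_x\zeta$ minimize
$\sum_i(a_i/A_k)\varrho_{v_i}$. This barycenter lies in $\C$, because
projection onto $\C$ does not increase any distance to a $v_i$. The minimized
function is $1$-strongly convex and has gradient $-\bar\xi$ at $x$, so
$|\zeta|\le|\bar\xi|$. Integrating its Hessian from $x$ to the barycenter and
using \eqref{eq:hess}, we get
\[
 |\zeta-\bar\xi|\le K|\zeta|\sum_i\frac{a_i}{A_k}(|\xi_i|+|\zeta|)^2
 \le4K\sum_i\frac{a_i}{A_k}|\xi_i|^3\le\frac{4KX_k}{c_0A_k}.
\]
By \eqref{eq:stop} and \eqref{eq:potential}, $X_k\le4\ip w{\Xi_k}$. Since
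$c_0\ge32K$, it follows that $\ip w\zeta\ge\frac12\ip w{\bar\xi}$. Now
\eqref{eq:stop} proves (a).
\end{proof}

\subsection{The rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We maintain $x\in\C$ and a bound $h\ge f(x)-f^\star$, starting from $h=1$. If
$\nabla f(x)=0$, we are done. Otherwise, put
\[
 \delta=\mu\sqrt h,\qquad w=-\frac{\nabla f(x)}{|\nabla f(x)|},
 \qquad\beta=\frac{h}{2\delta|\nabla f(x)|}.
\]
Let $x^\star$ be the nearest minimizer and $\xi^\star=\Log_xx^\star$. If
$f(x)-f^\star\ge h/2$, then (A3) gives $|\xi^\star|\le\delta$ and
$\ip w{\xi^\star}\ge\beta\delta$. So we may halve $h$ whenever $\beta>1$ or
alternative (b) occurs. Assume now that $\beta\le1$.

If $\beta\delta^{1-q}\ge R_0$, apply Proposition~\ref{prop:search}. In
alternative (a), move to $\Exp_x(t\zeta)$ with $t=c\delta/(|\zeta|+\delta)$.
This decreases $f$ by at least $c\theta h/4-Lc^2\mu^2h/2$, which is a fixed
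positive fraction of $h$ for small $c$. There are thus $O(1)$ searches for each
value of $h$. If $q=p$, each costs
$O(\delta^{-2(p-1)/(p+2)}\log(2/\delta))$ calls. If $q=3<p$, then $N$ has order
$(\beta/\delta^2)^{2/5}$ and $\tau$ has order $\beta^{3/5}\delta^{9/5}$. The cost
is then
\[
 O\bigl(N\tau^{2/p-2/3}\bigr)
 =O\bigl(\beta^{6/(5p)}\delta^{-2+18/(5p)}\bigr)
 =O\bigl(h^{-(5p-9)/(5p)}\bigr).
\]

If $\beta\delta^{1-q}<R_0$, then $|\nabla f(x)|\ge c\delta^{2-q}$. Query
$(x,-\nabla f(x))$, and let $v$ be the answer and $g$ its value. If
$g<\vartheta h/2$, halve $h$. Otherwise, Lemma~\ref{lem:radius} gives
$d(x,v)^p\le Cg\delta^{q-2}$. A short RFW step then decreases $f$ by at least
\[
 \frac g2\min\Bigl\{1,\frac{g}{Ld(x,v)^2}\Bigr\}\ge c\,h^{2-q/p}.
\]
There are $O(h^{-1+q/p})$ such steps for each $h$, which is within the bounds
above. Summing over dyadic $h\ge\varepsilon$ completes the proof.
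\end{proof}

\section{A pinched hard family}\label{sec:hard}

The hard feasible set is a Euclidean convex hull in Klein coordinates. We
perturb the metric so that geodesics bend upward, away from the flat lower
faces of this hull. The bending makes the set uniformly convex. It is stronger
in a coordinate block when many later blocks are active. As a result, mixing
many hidden vertices gives the oracle almost no advantage.

\subsection{Parameters and weights}

Notation now starts afresh. Fix $p>3$, $\kappa>0$, and the smallest even integer
$m\ge p$. Let $\eta>0$ be small in terms of $p$ and $\vartheta$, and put
\[
 \kappa_0=\min\{\eta,\kappa/2\},\qquad K_1=\eta^4\kappa_0^2,\qquad K_2=\eta^mK_1 .
\]
A constant $\Lambda=\Lambda(\eta)\ge1$ will be chosen in
Section~\ref{sec:lower}. The remaining parameter $\ell$ tends to zero.
\emph{The constants $c,C$ and those in $O(\cdot)$ depend only on $p$.} The
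symbols $\asymp$, $\lesssim$, $\gtrsim$ and $o(\cdot)$ refer to $\ell\to0$ with
all other parameters fixed. Set
\begin{gather*}
 U=\ell^{-(p-3)/9},\quad \rho=\ell U^{-5},\quad n_*=\Lambda U^4,\quad
 r=\rho\sqrt{n_*},\quad h=K_2r/n_*^2,\\
 \tau=\Lambda U^6h\rho^2,\quad T=\lceil U^{10}\ell^{-4/3}\rceil,\quad
 \delta=\tfrac43\ell/\sqrt T .
\end{gather*}
Then $r\le\rho n_*\to0$ and $\tau=K_2\Lambda^{-1/2}\rho^3$. Substitution gives
\begin{equation}\label{eq:scales}
 \delta\asymp\rho\ell^{2/3}=\ell^{5p/9},\quad
 T\asymp\delta^{-2+18/(5p)},\quad
 h\asymp\frac{\ell^{p-2}}{U^2}=\rho\ell^{2(p-3)/3},\quad
 T\tau\le\frac{\delta}{100}.
\end{equation}

We work in $\R\times(\R^{2T})^{T+1}$, with points $y=(z,b_0,b_1,\dots,b_T)$ and
vertical unit vector $e_z$. Norms, dot products and the balls
$\Ball(\cdot,\cdot)$ are Euclidean. A vector $\xi$ has components
$\xi_z,\xi_0,\dots,\xi_T$, and $\xi_{\ge j}=(\xi_j,\dots,\xi_T)$.

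Let $\chi(t)=(1+t^2)^{1/10}-1$ and $\Theta(n)=n/(1+n/n_*)$. Since $\chi$ is
concave as a function of $t^2$,
\begin{equation}\label{eq:chi}
 \chi\bigl(\sqrt{s^2+t^2}\bigr)\le\chi(s)+\chi(t),
 \qquad
 c\min\{t^2,t^{1/5}\}\le\chi(t)\le\min\{t^2,t^{1/5}\}.
\end{equation}
The function $\Theta$ is increasing, concave and $1$-Lipschitz, and
$\Theta(n)\ge\frac12\min\{n,n_*\}$. For $1\le j\le T$, define the \emph{count}
$n_j$ and the weight $\psi_j$ by
\begin{equation}\label{eq:count}
 n_j(y)=1+\sum_{i\ge j}\chi(|b_i|/\rho)\ \ge\ (|b_{\ge j}|/\rho)^{1/5},
 \qquad
 \psi_j=h\,\Theta(n_j)^2 .
\end{equation}
With $\beta(z)=r\tanh(z/r)$, put
\[
 \omega_0=h+\frac{K_1z^m}{(\rho^2+z^2)^{(m-1)/2}},\qquad
 \omega_j=\omega_0+\beta'(z)\psi_j\ \ (j\ge1),\qquad
 \omega_z=\eta^{-2}(\omega_0+K_2r),
\]
and define the quadratic form
$S_y(\xi)=\omega_z\xi_z^2+\sum_{j\ge0}\omega_j|\xi_j|^2$. For points $x$ and $y$,
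we always write $\Delta=y-x$ and $y_t=x+t\Delta$.

\begin{lemma}[Weight estimates]\label{lem:weights}
The following hold uniformly in $j\ge1$.
\begin{enumerate}
\item[(a)] $\psi_j\le K_2r$, $|\nabla\psi_j|\le C\min\{K_2,\psi_j/\rho\}$, and
$\|\nabla^2\psi_j\|\le CK_2/r$.
\item[(b)] $(\nabla\psi_j\cdot\xi)^2\le
C\rho^{-2}\psi_j\sum_{i\ge1}\psi_i|\xi_i|^2$.
\item[(c)] $\omega_0+\psi_j\le C\omega_j$. Each
$\omega\in\{\omega_z,\omega_0,\psi_j\}$ satisfies
\[
 \omega(\Delta)+\max_{0\le t\le1}\omega(y_t)\le C\int_{1/4}^{3/4}\omega(y_t)\,dt .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\chi'|\le C\sqrt\chi$, and $b\mapsto\chi(|b|)$ has bounded Hessian.
Hence $|\nabla n_j|\le C\sqrt{n_j}/\rho$, and the block-diagonal Hessian of
$n_j$ has norm at most $C/\rho^2$. Part (a) follows from $\Theta\le n_*$ and the
following bounds, valid for $n\ge1$:
\[
 \Theta'\sqrt n\le\Theta,\qquad
 \Theta\Theta'\sqrt n\le n_*^{3/2},\qquad
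 (\Theta'^2+\Theta|\Theta''|)n+\Theta\Theta'\le Cn_* .
\]

For (b), put $n_{T+1}=1$. Cauchy--Schwarz gives
\[
 (\nabla n_j\cdot\xi)^2\le\frac C{h\rho^2}
 \Bigl(\sum_{i\ge j}\frac{n_i-n_{i+1}}{\Theta(n_i)^2}\Bigr)
 \sum_i\psi_i|\xi_i|^2 .
\]
Since $\sum_i(n_i-n_{i+1})/n_i^2\le1$, the bracket is at most $(1+n_j/n_*)^2$.
Multiply by $4h\psi_j\Theta'(n_j)^2$ and use $\Theta'(n)=(1+n/n_*)^{-2}$.

For (c), $\beta'\ge c$ when $|z|\le r$, and $\omega_0\ge cK_1r\ge c\psi_j$ when
$|z|\ge r$. This proves the first claim. Each listed $\omega$ satisfies
$\omega(sy+s'y')\le C(\omega(y)+\omega(y'))$ for $|s|,|s'|\le4$; for $\psi_j$,
this follows from \eqref{eq:chi} and concavity of $\Theta$. Both $\Delta$ and
$y_t$ are such combinations of $y_{t_1}$ and $y_{t_2}$ whenever
$t_1\in[\frac14,\frac38]$ and $t_2\in[\frac58,\frac34]$. Average over $t_1$ and
$t_2$.
\end{proof}

Define the \emph{bending}
\[
 B(x,y)=\int_0^1(1-t)S_{y_t}(\Delta)\,dt .
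\]
Part (c) gives
\begin{equation}\label{eq:doubling}
 \max_tS_{y_t}(\Delta)+\sum_{j\ge1}\psi_j(\Delta)|\Delta_j|^2
 \le C\int_0^1t(1-t)S_{y_t}(\Delta)\,dt\le CB(x,y).
\end{equation}
In particular, $B(x,y_t)\le Ct^2B(x,y)$ for $t\in[0,1]$. By part (a), on
$\Ball(0,6)$ the coefficients of $S$ are at most $\eta$ and are
$\eta$-Lipschitz. Thus, for points of $\Ball(0,1)$,
\begin{equation}\label{eq:lip}
 B(x,y)\le\eta|\Delta|^2,\qquad |B(x,y)-B(x,y')|\le C\eta|y-y'| .
\end{equation}

\subsection{The metric and its geodesics}

Let $g_0$ be the Klein metric of curvature $-\kappa_0^2$ on the open ball of
radius $1/\kappa_0$. For $j\in\{z,0,\dots,T\}$, let $H_j$ be the primitive of
$\omega_j$ in $z$ that vanishes at $z=0$. Thus $H_j=H_0+\beta\psi_j$ for
$j\ge1$. Put
\[
 \mathsf H=2H_z\,dz^2-2\sum_{j\ge0}H_j|db_j|^2,\qquad g=g_0+\phi\,\mathsf H,
\]
where $\phi$ is a fixed radial cutoff, equal to $1$ on $\Ball(0,5)$ and
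supported in $\Ball(0,6)$. Let $\M$ be the resulting manifold.

By Lemma~\ref{lem:weights}(a), $\phi\mathsf H$ and its first two derivatives
have norm $O(\eta^2\kappa_0^2)$ as multilinear forms. The coordinate formula for
sectional curvature involves only the metric, its inverse and these
derivatives, and it contains no traces. So, independently of the dimension,
\begin{equation}\label{eq:pinch}
 -(1+\eta)\kappa_0^2\le\Sec\le-(1-\eta)\kappa_0^2 .
\end{equation}
The manifold is complete and simply connected, so (A1) holds. On $\Ball(0,5)$,
we have $g=I+O(\eta^2)$.

\begin{lemma}[Geodesics bend upward]\label{lem:geodesic}
Let $x,y\in\Ball(0,1)$. The geodesic from $x$ to $y$ has a parametrization
$\gamma:[0,1]\to\Ball(0,5)$ with $|\dot\gamma|=(1+O(\eta))|\Delta|$ for which
$s(t):=S_{\gamma(t)}(\dot\gamma(t))$ satisfies
\begin{equation}\label{eq:force}
 \ddot\gamma=-s\,e_z+O(\eta s),
 \qquad
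 \int_0^1(1-t)\,|s(t)-S_{y_t}(\Delta)|\,dt\le C\eta B(x,y).
\end{equation}
Consequently, for a scalar $\lambda=1+O(\eta)$,
\begin{equation}\label{eq:log}
 \Log_xy=\lambda\bigl(\Delta+B(x,y)e_z+O(\eta B(x,y))\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By length comparison, the geodesic stays in $\Ball(0,5)$ and has Euclidean
length $(1+O(\eta))|\Delta|$. Write $\xi$ for its velocity. Klein geodesics
solve $\dot\xi+\pi\xi=0$, where
$\pi=2\kappa_0^2\,\gamma\cdot\xi/(1-\kappa_0^2|\gamma|^2)$. The Euler--Lagrange
equation is linear in the metric, so geodesics of $g$ solve
\begin{equation}\label{eq:EL}
 g(\dot\xi+\pi\xi)=-(\partial_\xi\mathsf H)\xi
 +\tfrac12\nabla\bigl(\xi\cdot\mathsf H\xi\bigr)+\pi\mathsf H\xi .
\end{equation}
The right side is quadratic in $\xi$. A change of parameter therefore removes
the term $\pi\xi$ on the left, and we use this parameter from now on.

The first two terms on the right have vertical component $-S$, where
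$S=S_\gamma(\xi)$. With $\psi_0=0$, their component in block $j$ is
\[
 2\omega_j\xi_z\xi_j+\beta(z)\Bigl(2(\nabla\psi_j\cdot\xi)\xi_j
 -\sum_i|\xi_i|^2\nabla_{b_j}\psi_i\Bigr).
\]
Since $\omega_j\le\eta^2\omega_z$, the first summands have total norm at most
$2\eta S$. By Lemma~\ref{lem:weights}(a) and (b), the other summands have total
norm at most
\[
 C|z|\min\Bigl\{\rho^{-1}\sum_i\psi_i|\xi_i|^2,\ K_2|\xi_{\ge1}|^2\Bigr\}.
\]
The first bound is $O(\eta S)$ when $|z|\le\eta\rho$. The second is $O(\eta S)$
when $|z|\ge\eta\rho$, because then $\omega_0\ge c\eta^{m-1}K_1|z|$.

For the last term of \eqref{eq:EL}, Lemma~\ref{lem:weights}(c) gives
$|H_j|\le C|z|\omega_j$. Together with $|\xi|^2\le S/\omega_0$, this yields
\[
 |\pi\mathsf H\xi|\le C\kappa_0^2|z|\sqrt{\omega_z/\omega_0}\;S
 =C\kappa_0^2\eta^{-1}\bigl(z^2+z^2K_2r/\omega_0\bigr)^{1/2}S=O(\eta S).
\]
Here we used that $z^2K_2r/\omega_0$ is at most $(\rho n_*)^2$ for
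$|z|\le\rho$, and at most $Cr$ otherwise. Inverting $g$ proves the first part of
\eqref{eq:force}. It implies
$|\frac d{dt}\log|\dot\gamma||\le2\eta|\dot\gamma|$, which gives the claim about
the speed.

Let $G(t,t')=\min\{t,t'\}(1-\max\{t,t'\})$. Then
\begin{equation}\label{eq:green}
 \gamma(t)=y_t-\int_0^1G(t,t')\ddot\gamma(t')\,dt' .
\end{equation}
Put $\tilde B=\int_0^1(1-t)s(t)\,dt$. Both $G$ and $(1-t)|\partial_tG|$ are at
most $1-t'$. Hence $|\gamma(t)-y_t|$ and $(1-t)|\dot\gamma(t)-\Delta|$ are at most
$2\tilde B$. The coefficients of $S$ are at most $\eta$ and are
$\eta$-Lipschitz, so the integral in \eqref{eq:force} is at most
$C\eta\tilde B$. Thus $\tilde B=(1+O(\eta))B(x,y)$, which completes
\eqref{eq:force}.

Finally, $\dot\gamma(0)=\Delta-\int_0^1(1-t)\ddot\gamma\,dt$, and $\Log_xy$ is the
positive multiple of $\dot\gamma(0)$ with $g$-norm $d(x,y)$. This proves
\eqref{eq:log}.
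\end{proof}

\subsection{The feasible sets}

Fix a unit vector $\bar u$ in block $0$. Let $u_1,\dots,u_T$ be orthonormal
vectors in block $0$ with sum $\sqrt T\,\bar u$, and let $a_j$ be a unit vector
in block $j$. Put
\[
 v_j=\bigl(-\tfrac34\delta+j\tau\bigr)e_z+\ell u_j+\ell a_j,
 \qquad
 \C_k=\operatorname{conv}\Bigl(\Ball(0,\delta)\cup
 \Ball(\tfrac12e_z,\tfrac1{16})\cup\{v_1,\dots,v_k\}\Bigr),
\]
where the hull is Euclidean and $0\le k\le T$. The metric does not depend on the
$u_j$ or the $a_j$. Every $y\in\C_k$ is a convex combination
\begin{equation}\label{eq:rep}
 y=\sum_{j\le k}s_jv_j+s'e'+s''e'',\qquad
 |s'e'+s''e''|\le4(\delta+|y_z|),
\end{equation}
with $e'\in\Ball(0,\delta)$ and $e''\in\Ball(\frac12e_z,\frac1{16})$. The
inequality holds because $y_z\ge-\delta+\frac7{16}s''$.

If $|w|=1$ and $w_z\ge-\frac1{16}$, then $y^w=\frac12e_z+\frac1{16}w$ satisfies
\begin{equation}\label{eq:cap}
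 w\cdot(y^w-y)\ge\tfrac1{64}|y^w-y|^2\qquad(y\in\C_T).
\end{equation}
Indeed, the inequality defines a convex set of points $y$, and it holds on the
upper ball. It also holds on the other generators, since they have norm $o(1)$
while $w\cdot y^w\ge\frac1{32}$.

\begin{proposition}[Uniform convexity]\label{prop:uc}
There is $\alpha_0>0$, independent of $\ell$, $k$, the $u_j$ and the $a_j$, such
that every $\C_k$ satisfies (A2) with $\alpha=\alpha_0$ when $\ell$ is small.
\end{proposition}

\begin{proof}
The diameter is less than $1$. Let $x,y\in\C_k$ and
$\bar z=\max\{|x_z|,|y_z|\}$. We first show that $B(x,y)\gtrsim|\Delta|^p$. By
\eqref{eq:rep},
\[
 |\Delta|\le2|\Delta_{\ge1}|+C(\delta+\bar z),\qquad
 |\Delta_{\ge1}|\le2\ell+C(\delta+\bar z).
\]
So either $|\Delta|=O(\delta+\bar z)$, or $|\Delta|\le4|\Delta_{\ge1}|=O(\ell)$.

In the first case, \eqref{eq:doubling} gives
$B\ge c\,\omega_0(\bar z)|\Delta|^2$. We have
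$\omega_0(\bar z)\gtrsim(\delta+\bar z)^{p-2}$, because $h\gtrsim\rho^{p-2}$ and
$\omega_0(\bar z)\gtrsim\bar z$ for $\bar z\ge\rho$.

In the second case, $(|\Delta_{\ge j}|/\rho)^{1/5}=O(U)$ is below $n_*$. Hence
\eqref{eq:doubling}, \eqref{eq:count} and \eqref{eq:scales} give
\[
 B\ge ch\rho^{-2/5}\sum_j|\Delta_{\ge j}|^{2/5}|\Delta_j|^2
 \ge c'h\rho^{-2/5}|\Delta_{\ge1}|^{12/5}
 \gtrsim\ell^{p-12/5}|\Delta|^{12/5}\gtrsim|\Delta|^p .
\]

Now let $|w|=1$, and let $\gamma$ be as in Lemma~\ref{lem:geodesic}. If
$w_z\le-\frac1{16}$, then $w\cdot\ddot\gamma\ge s/32$. Since
$G(t,t')\ge t(1-t)t'(1-t')$, equations \eqref{eq:green}, \eqref{eq:force} and
\eqref{eq:doubling} give
\[
 w\cdot\gamma(t)\le w\cdot y_t-ct(1-t)B(x,y).
\]
If $w_z\ge-\frac1{16}$, then \eqref{eq:cap} at $x$ and $y$ gives
$w\cdot(y^w-y_t)\ge\frac1{64}t(1-t)|\Delta|^2$. By \eqref{eq:green},
$|\gamma(t)-y_t|\le C\eta t(1-t)|\Delta|^2$.

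In both cases,
$\max_{v\in\C_k}w\cdot v-w\cdot\gamma(t)\gtrsim t(1-t)|\Delta|^p$. So $\C_k$
contains a Euclidean ball about $\gamma(t)$ with radius of this order. The speed
of $\gamma$ is nearly constant and $g$ is nearly Euclidean. Passing to arclength
and to Riemannian balls therefore changes only the constant.
\end{proof}

\section{Sharpness against deterministic algorithms}\label{sec:lower}

\subsection{A discrete mass estimate}

Put $\varphi(M)=M^2+M^{12/5}$. In suitable units, this is the bending caused by
placing mass $M$ on one hidden vertex. The next lemma shows that spreading the
mass widely costs much more.

\begin{lemma}[Mass estimate]\label{lem:mass}
Let $t_1,t_2,\ldots\ge0$ be a finite sequence with sum at most $U^5$. Put
$N_i=1+\sum_{j\ge i}\chi(t_j)$ and
\[
 \E=\sum_i\min\{N_i,n_*\}^2t_i^2+\Lambda U\sum_i(i-1)t_i .
\]
Then $\varphi(\sum_it_i)\le C\E$. For every integer $J_0\ge0$, one can remove
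position $1$ and at most $J_0$ other positions so that the remaining sum $M$
satisfies
\[
 \varphi(M)\le C\bigl(\Lambda^{-2/3}+(J_0+1)^{-3/5}\bigr)\E .
\]
\end{lemma}

\begin{proof}
Assign each position to the first applicable class below. In each class, let $M$
denote the sum over that class. Note that $\varphi(M)\le2U^2M^2\le2U^7M$.

\emph{Positions with $i>U^6+1$.} Here
$\E\ge\Lambda U^7M\ge\Lambda\varphi(M)/2$.

\emph{Positions with $N_i\ge n_*$.} There are at most $2U^6$ of them. Hence
$\E\ge n_*^2M^2/(2U^6)\ge\Lambda^2\varphi(M)/4$.

\emph{Positions with $t_i>1$.} Let $t_{(l)}$ be the $l$th largest value in this
class. Among the positions of the $l$ largest values, the $j$th from the right
has $N_i\ge cj\,t_{(l)}^{1/5}$. Hence $\E\ge cl^3t_{(l)}^{12/5}$, that is,
$t_{(l)}\le C\E^{5/12}l^{-5/4}$. After the $J_0$ largest values are removed, the
sum is at most $C\E^{5/12}(J_0+1)^{-1/4}$. This sum is either zero or larger
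than $1$, so its $\varphi$-value is at most $C(J_0+1)^{-3/5}\E$.

\emph{Other positions with $i\ge2$.} Let $V=\sum t_i^2$ and $W=\sum(i-1)t_i$
over this class. Since $\chi(t)\ge ct^2$ on $[0,1]$, we have $\E\ge c(V+V^3)$.
So $V\le C\min\{\E^{1/2},\E^{1/3}\}$. Also $W\le\E/(\Lambda U)$. Splitting the
sum at $i-1=R$ gives $M\le\sqrt{RV}+W/R$. For $M>0$, the choice $R=2W/M$ gives
$M^3\le8VW$. Since $U\ge\max\{1,M^{1/5}\}$,
\[
 M^3\le C\E^{3/2}/\Lambda,\qquad M^{16/5}\le C\E^{4/3}/\Lambda .
\]
Thus $\varphi(M)\le C\Lambda^{-2/3}\E$.

If position $1$ is still unassigned, then $t_1\le1$ and $\varphi(t_1)\le2\E$.
Both claims follow from $\varphi(M+M')\le C(\varphi(M)+\varphi(M'))$, taking
$J_0=0$ for the first.
\end{proof}

We now fix $\Lambda$ and $J_0\ge1$ so that the last bound in
Lemma~\ref{lem:mass} is at most $\eta^{13}\E$. Put $J_1=\lceil J_0/\eta\rceil$
and $J=J_0+J_1+1$. These numbers do not depend on $\ell$.

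\subsection{A query needs only boundedly many new vertices}

Let $\mathcal H_k=\operatorname{span}\{a_j,\ u_i-u_j:\ i,j>k\}$.

\begin{proposition}[Bounded progress]\label{prop:chain}
Let $\ell$ be small and $k\le T/100$. Suppose that $x\in\C_k$, that $|w|=1$, and
that $x$ and $w$ are orthogonal to $\mathcal H_k$. Then
\[
 \max_{y\in\C_{k+J}}w\cdot\Log_xy\ \ge\ (1-C\eta)\max_{y\in\C_T}w\cdot\Log_xy .
\]
\end{proposition}

\begin{proof}
Write $B(y)=B(x,y)$.

\emph{Step 1: directions with $w_z\ge-\frac1{16}$.}
Put $G_y=w\cdot(y^w-y)\ge0$. By \eqref{eq:lip} and \eqref{eq:cap},
$B(y)\le C\eta(G_x+G_y)$. Hence \eqref{eq:log} gives
\[
 w\cdot\Log_xy=\lambda\bigl(G_x-G_y+O(\eta)(G_x+G_y)\bigr).
\]
So $y^w\in\C_0$ is an adequate answer. From now on, assume $w_z<-\frac1{16}$.

\emph{Step 2: a model objective.}
Let $F(y)=w\cdot(y-x)-|w_z|B(y)$ and $F^*=\max_{\C_T}F\ge0$. Since
$B(y_t)\le Ct^2B(y)$, evaluating $F(y_t)$ at a small constant $t$ shows that
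\begin{equation}\label{eq:shrink}
 y\in\C_T,\quad w\cdot(y-x)\ge cA,\quad B(y)\le CA
 \qquad\Longrightarrow\qquad A\le C'F^* .
\end{equation}
In particular, $B(y)\le CF^*$ whenever $F(y)\ge0$ or $w\cdot\Log_xy\ge0$. At all
such points, \eqref{eq:log} gives $w\cdot\Log_xy=F(y)+O(\eta F^*)$. It therefore
suffices to find a point of $\C_{k+J}$ where $F\ge(1-C\eta)F^*$.

\emph{Step 3: cases that need no new vertex.}
Let $y$ maximize $F$ on $\C_T$. Represent it as in \eqref{eq:rep}, and put
$\sigma=\sum_{j>k}s_j$. Let $\Pi$ be the orthogonal projection onto
$\mathcal H_k^\perp$. It fixes $x$, $w$ and $v_1,\dots,v_k$, and it maps both
balls into themselves. It preserves heights and increases no block norm. Hence
$F(\Pi y)\ge F(y)$.

Let $w'$ be the horizontal part of $w$. For $j>k$, the vertical and horizontal
parts of $\Pi v_j$ both have norm at most $0.76\delta$. In $\Pi y$, replace each
such $\Pi v_j$ by $\delta w$. By \eqref{eq:lip}, the resulting point
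$\hat y\in\C_k$ satisfies
\[
 F(\hat y)\ge F^*+\sigma\delta\bigl(1-0.76(|w_z|+|w'|)-C\eta\bigr).
\]
This is at least $F^*$ if $\min\{|w_z|,|w'|\}\le\frac14$, and it is always at
least $F^*-\delta$. We may thus assume that
\[
 |w_z|\ge\tfrac14,\qquad|w'|\ge\tfrac14,\qquad F^*\le\delta/\eta .
\]

\emph{Step 4: the contribution of the two balls.}
Now $w\cdot e''\le-\frac1{16}$ on the upper ball. By \eqref{eq:lip}, replacing
$e''$ by $0$ in \eqref{eq:rep} increases $F$ by at least $s''/32$. So $s''=0$ for
$y$, and $s''\le32\delta/\eta$ for $x$. All segments used below therefore have
heights $|z|\lesssim\delta$. On them, \eqref{eq:scales} gives $\omega_0\le2h$ and
$\beta'=1+o(1)$. Moreover, $|x_{\ge k+1}|\lesssim\delta=o(\rho)$.

Let $e$ be the horizontal part of the term $s'e'$ in $y$. Replace it by
$\tilde e=|e|w'/|w'|$, which preserves feasibility. The linear part of $F$
increases by at least $|e-\tilde e|^2/(8\delta)$. By
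Lemma~\ref{lem:weights}(a), each $\psi_j$ changes along the segment by a factor
$1+o(1)$. Hence the new bending is at most $(1+2\eta)B(y)+C|e-\tilde e|^2$.
Calling the new point $y$ again, we have
\[
 F(y)\ge(1-C\eta)F^*,\qquad y-\sum_{j>k}s_jv_j\perp\mathcal H_k .
\]

\emph{Step 5: merging hidden vertices.}
Put $t_i=U^5s_{k+i}$ and $Z(y)=\tau\sum_{i\ge1}(i-1)s_{k+i}$. Given a set $I$ of
fewer than $J$ positions, move the weights $s_{k+i}$ with $i\in I$, in order, to
the vertices $v_{k+1},\dots,v_{k+|I|}$. Put all remaining hidden weight on
$v_{k+|I|+1}$. Call the result $y^I$, and let
\[
 M_I=\sum_{i\notin I}t_i,\qquad\zeta=Z(y^I)-Z(y).
\]
Then $y^I-y\in\zeta e_z+\mathcal H_k$, so $w\cdot(y^I-y)=-|w_z|\zeta$. We claim
that, for $\nu\in\{\eta,1\}$,
\begin{equation}\label{eq:merge}
 B(y^I)\le(1+4\nu)B(y)+C\nu^{-12}h\rho^2\varphi(M_I)+C\eta|\zeta| .
\end{equation}

By \eqref{eq:lip}, the last term lets us compare $y^I$ and $y$ at the same
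height. The part of $B$ due to $\omega_z$ is then unchanged. The squared
horizontal displacement grows by at most $2\rho^2M_I^2$, so the part due to
$\omega_0$ grows by at most $2h\rho^2M_I^2$. The remaining part of $B(y)$ is
$(1+o(1))h\rho^2\sum_j\bar n_j^2d_j^2$, where
\[
 \bar n_j^2=\int_0^1(1-t)\Theta(n_j(y_t))^2\,dt,\qquad d_j=|\Delta_j|/\rho .
\]
The sequence $\bar n_j$ is nonincreasing. By Lemma~\ref{lem:weights}(c),
\eqref{eq:count} and $|d_{\ge1}|=O(U^5)$,
\begin{equation}\label{eq:nbar}
 \bar n_j\ge c\min\{n_j(\Delta),n_*\}\ge c\,|d_{\ge j}|^{1/5}.
\end{equation}

Block $k+i$ of $y_t$ equals $t\rho t_ia_{k+i}$ plus a vector orthogonal to
$a_{k+i}$. These orthogonal vectors are unaffected by merging. By
\eqref{eq:chi}, they contribute $o(1)$ to every count. Retained weights move
only to the left and keep their order. With $\chi_I=\chi(M_I)$, merging
therefore has the following effects, up to an additive $o(1)$:
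\begin{itemize}
\item the count at any fixed index grows by at most $\chi_I$;
\item the count at the new index of a retained weight is at most its old count
plus $\chi_I$;
\item the count at the merged weight is at most $1+\chi_I$.
\end{itemize}
Split each $d_{k+i}^2$ into $t_i^2$ and the orthogonal part, and apply
Minkowski's inequality in $t$. For $y^I$, the sum $\sum_j\bar n_j^2d_j^2$ is
replaced by at most
\[
 (1+o(1))\Bigl[\sum_j(\bar n_j+\chi_I)^2d_j^2+(1+\chi_I)^2M_I^2\Bigr].
\]
If $\bar n_j\ge\chi_I/\nu$, then $(\bar n_j+\chi_I)^2\le(1+\nu)^2\bar n_j^2$. The
other indices form a tail, on which $\sum d_j^2\le(C\chi_I/\nu)^{10}$ by
\eqref{eq:nbar}. They contribute at most
$C(\chi_I/\nu)^{12}\le C\nu^{-12}M_I^{12/5}$. This proves \eqref{eq:merge}.

\emph{Step 6: choosing the retained vertices.}
We have $d_{k+i}\ge t_i$ and hence $n_{k+i}(\Delta)\ge N_i$. By \eqref{eq:nbar}
and the definition of $\tau$,
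\[
 h\rho^2\E\le CA,\qquad\text{where }A:=B(y)+Z(y).
\]

First take $I=\emptyset$ and $\nu=1$, so that $\zeta=-Z(y)$. Since $F(y)\ge0$,
we get $w\cdot(y^\emptyset-x)\ge|w_z|A$. Lemma~\ref{lem:mass} and
\eqref{eq:merge} give $B(y^\emptyset)\le CA$. Thus $A\le CF^*$ by
\eqref{eq:shrink}.

Next, let $I$ consist of $1,\dots,J_1$ and the at most $J_0$ further positions
removed in Lemma~\ref{lem:mass}. Then $y^I\in\C_{k+J}$ and
$\varphi(M_I)\le\eta^{13}\E$. Each merged weight had position greater than $J_1$
and moves right by at most $J_0$. Hence $-Z(y)\le\zeta\le\eta Z(y)$. With
$\nu=\eta$, \eqref{eq:merge} gives
\[
 F(y^I)\ge F(y)-C\eta A\ge(1-C'\eta)F^* .\qedhere
\]
\end{proof}

\subsection{The resisting oracle and the objective gap}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose $\eta$ so that the factor in Proposition~\ref{prop:chain} is at least
$\vartheta$. Put
\[
 n=(\bar u-e_z)/\sqrt2,\qquad y^\circ=100\,\delta n,\qquad
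 f=\tfrac12d(\cdot,y^\circ)^2,\qquad x_0=0 .
\]
By \eqref{eq:hess} and \eqref{eq:pinch}, $f$ is $1$-strongly convex and
$2$-smooth on each $\C_k$. Together with Proposition~\ref{prop:uc}, this shows
that every $\C_k$ gives an admissible instance for $\alpha\le\alpha_0$. Reveal
$\M$ and $f$ to the algorithm. Suppose that it makes at most $c_*T/J$ LMO calls,
where $c_*\le1/100$ is a small absolute constant.

\emph{The adversary.} Start with $k=0$. Before each call, the vectors $u_j$ and
$a_j$ with $j\le k$ are fixed. Represent the queried functional by a Euclidean
vector $w$. Choose the remaining $u_j$ and $a_j$ so that $\mathcal H_k$ is
orthogonal to all base points and vectors $w$ queried so far, including the
current ones.

This is possible for the following reason. The $u_j$ are the images of the
standard basis under an isometry $\R^T\to\R^{2T}$. That isometry is prescribed
only on the span of the all-ones vector and the first $k$ basis vectors. The
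image of the orthogonal complement of this span is the block-$0$ part of
$\mathcal H_k$. There are at most $T$ query vectors to avoid in each block.

Return a maximizer of $w\cdot\Log_xy$ over $\C_{k+J}$, fix the next $J$ vertices,
and increase $k$ by $J$. This fixes the orthogonal complement of
$\mathcal H_{k+J}$ in $\mathcal H_k$, so later choices preserve all earlier
orthogonality relations.

By induction and Proposition~\ref{prop:chain}, all answers given so far are
admissible for both $\C_T$ and the current $\C_k$. The next base point must
therefore lie in $\C_k$, which continues the induction. For the same reason, the
output lies in $\C_k$ for some $k\le c_*T$.

\emph{The gap on $\C_T$.} By \eqref{eq:scales},
$1.05\delta\le n\cdot v_j\le1.07\delta$ for every $j$. The mean $\bar v$ of
$v_1,\dots,v_T$ satisfies $|\bar v|^2\le2\delta^2$. Hence
\[
 |\bar v-y^\circ|^2\le(10^4-210+2)\delta^2=9792\,\delta^2 .
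\]
Now let $y\in\C_k$ with $|y|\le200\delta$. By \eqref{eq:rep},
$\ell(\sum s_j^2)^{1/2}\le C\delta$. So $\sum s_j\le C\sqrt{k/T}\le0.1$ for small
$c_*$. Since $n\cdot e'\le\delta$ and $n\cdot e''\le0$, we get
$n\cdot y\le1.01\delta$. Therefore
\[
 |y-y^\circ|^2\ge(98.99\,\delta)^2\ge9799\,\delta^2 .
\]
This bound is immediate when $|y|>200\delta$.

On $\Ball(0,1000\delta)$, we have $g=I+o(1)$. The output therefore has error
greater than $\delta^2$ on $\C_T$. Given a small $\varepsilon$, choose $\ell$
with $\varepsilon\le\delta^2\lesssim\varepsilon$. By \eqref{eq:scales},
\[
 N_\vartheta(\varepsilon)>c_*T/J\gtrsim\varepsilon^{-(5p-9)/(5p)} .\qedhere
\]
\end{proof}

\begin{remark}[Pinching]
By \eqref{eq:pinch}, the ratio of the curvature bounds can be made arbitrarily
close to $1$. This changes $\alpha_0$ and the constant in the lower bound, but
not its exponent.
\end{remark}

\section{Discussion and outlook}\label{sec:disc}

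Under a sectional-curvature bound, the RFW exponent $p/(p-1)$ can be improved
for every $p$. Up to $p=3$, the convexity of the feasible set dominates the
cubic error caused by curvature, and the Euclidean exponent survives. Beyond
$p=3$, the metric itself can supply the uniform convexity of a set with flat
faces in Klein coordinates. For a deterministic method that must tolerate a
fixed relative oracle error, this convexity is less useful than its Euclidean
counterpart, and the optimal exponent drops to $5p/(5p-9)$.

Three questions remain for $p>3$. First, our lower bound needs $\vartheta<1$,
because an exact maximizer could reveal many hidden vertices through very small
weights. For exact oracles, we know only that the optimal rate exponent lies
between $5p/(5p-9)$ and $(p+2)/(p-1)$. Second, we have not treated randomized
algorithms. Third, the hard manifolds depend on the accuracy, and we have no
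uniform bound on the derivatives of their curvature. A better exponent may be
attainable on symmetric spaces such as the positive-definite cone.

\end{document}
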